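# On the Existence of a Globally Lipschitz Null Space Basis for the Nonlinear Programming Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The analysis of reduced Hessian methods commonly assumes a Lipschitz continuous orthonormal basis for the null space of the constraint Jacobian. We ask whether such a basis must exist throughout an open convex set $D$ on which the Jacobian is Lipschitz continuous and has singular values between two positive constants. If the dimension $m$ of the null space is odd, it always does. If $m$ is even, it exists when $D=R^n$ but need not exist when $D$ is a slab. The result on $R^n$ is false for general matrix functions: it depends on the matrix being a Jacobian. For bounded $D$ and even $m$, we bound the Lipschitz constant by a multiple of the aspect ratio of $D$ raised to the power $1/(m-1)$, and we show that this order is attained. The constants do not depend on the size of $D$, but they are not explicit.

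## 1. Introduction

Reduced Hessian methods for the problem

minimize $f(x)$, subject to $c_i(x)=0,\ i=1,\ldots,t,$

keep their curvature information in coordinates supplied by an $n$ by $(n-t)$ matrix $Z(x)$. If $C(x)$ is the $n$ by $t$ matrix of constraint gradients, then $Z$ must satisfy

(1.1) $\quad Z(x)^TZ(x)=I,\qquad C(x)^TZ(x)=0.$

A quasi-Newton matrix built at one point is reused at the next, so these coordinates must vary slowly. Coleman and Conn [1982] work on an open convex set $D$, where they bound the singular values of $C$ above and below and bound the constraint Hessians. They then take $Z$ to be a Lipschitz continuous solution of (1.1). Related hypotheses appear in Nocedal and Overton [1985] and Byrd and Nocedal [1991].

We ask whether the hypothesis on $Z$ follows from the others. It does if $D$ may be shrunk to a small neighbourhood of a solution. The question is what happens when $D$ is given in advance, as it is in a global analysis.

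Earlier work on $Z$ does not decide this. Coleman and Sorensen [1984] showed that the usual QR factorization can give a discontinuous basis, and they gave remedies near a point. Gill, Murray, Saunders, Stewart and Wright [1985] update the basis along the iterates, so that it depends on the path. Byrd and Schnabel [1986] proved that, in general, no continuous function of the matrix $C$ solves (1.1). On a convex set a continuous function of $x$ does exist, since one can transport a basis along rays from a fixed point. However, the familiar estimate for its Lipschitz constant grows linearly with the diameter of $D$.

Let $m=n-t$, let the singular values of $C$ lie in $[\sigma,K]$, and let $C$ have Lipschitz constant $L$ on $D$. Below, $\gamma$ depends only on $n$ and $K/\sigma$. Our main result is that **if $D=R^n$, then (1.1) has a solution with Lipschitz constant at most $\gamma L/\sigma$.** For odd $m$ the same is true on every open convex set. For even $m$, and $D$ lying between concentric balls of radii $\rho$ and $R$, we obtain the bound

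(1.2) $\quad \gamma\,\dfrac{L}{\sigma}\left(1+\dfrac{R}{\rho+\sigma/L}\right)^{1/(m-1)},$

whose dependence on $R/\rho$ is sharp. For every even $m$ there is also a counterexample on a slab. When $n=3$ it is the single constraint

$$c(x)=\cos x_1+\cos x_2+x_3\cos x_1\cos x_2,\qquad |x_3|<\tfrac12 .$$

The obstacle is an Euler class. Weinberger [2009] showed that a manifold of bounded geometry has a unit vector field with bounded derivative exactly when its Euler class has a bounded primitive; see also Kato, Kishimoto and Tsutaya [2022]. We need a similar criterion for a complete basis. We derive it by the quantitative obstruction theory of Ferry and Weinberger [2013] and Chambers, Dotterrer, Manin and Weinberger [2018], and we claim no novelty for that technique.

The new step is to show that the criterion holds **because $C$ is a matrix of gradients**. One can then define directions in which $c$ increases over any distance $r$, and choose them to vary only on the scale $r$. Letting $r$ grow produces a primitive of the Euler class, bounded by a multiple of $\int_0^\infty(1+r)^{-m}dr$. A slab leaves no room for large $r$. The nearest precedent we know is the inequality of Thurston [1986] for foliations of closed 3-manifolds, which makes the Euler class vanish for one constraint in three variables with a periodic gradient.

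Section 2 gives the sufficient condition for a Lipschitz basis. Section 3 constructs a vertical step of arbitrary length and deduces the existence theorems. Section 4 contains the counterexamples, and section 5 some closing remarks.

## 2. A Sufficient Condition for a Lipschitz Basis

### Definitions and Assumptions

Throughout, $1\le t<n$ and $m=n-t$. We use the 2-norm, write $B(x,r)$ for an open ball, and write $\mathrm{Lip}$ for a Lipschitz constant. The positive constant $\gamma$ may change from line to line. In sections 2 and 4 it depends only on $n$.

A continuously differentiable map $c:D\to R^t$, on an open convex set $D\subset R^n$, is **admissible** with positive constants $(\sigma,K,L)$ if the singular values of $C(x)$ lie in $[\sigma,K]$ and $\mathrm{Lip}(C)\le L$. We put $\kappa=K/\sigma$. A **basis** for $C$ is a solution of (1.1).

A **frame** is an $n$ by $t$ matrix function $Y$ with $Y^TY=I$. A basis $Z$ for $Y$ is **positive** if $[Y,Z]\in SO(n)$.

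For a matrix $A$ of full column rank, let $P=P(A)=A(A^TA)^{-1/2}$ be its polar factor. Write $A=PS$, and let $\Omega=P^TdP$, which is skew. Differentiation gives

$$(I-PP^T)\,dP=(I-PP^T)\,dA\,S^{-1},\qquad \Omega S+S\Omega=P^TdA-dA^TP,$$

and therefore

(2.1) $\quad \|dP\|\le\gamma\,\|dA\|/\sigma_{\min}(A).$

Let $\mathbb B$ be the closed unit ball of $R^t$ and $\mathbb S$ its oriented boundary. Let $\omega$ be the volume form of $S^{n-1}$, scaled to have integral one. We use Stokes' theorem and the integral formula for the degree in their versions for Lipschitz maps (Federer [1969, section 4.1]). For a Lipschitz frame $Y$ and an oriented $m$-dimensional cube $\Delta$, define

(2.2) $\quad e(\Delta)=\displaystyle\int_{\Delta\times\mathbb S}\big(Y(x)u\big)^*\omega .$

Here the form is pulled back by the map $(x,u)\mapsto Y(x)u$.

Cochains are taken on the unit cubical grid of $R^n$. Thus a $j$-cochain $a$ assigns a value to each oriented $j$-cube, and $\delta a(\Delta)=a(\partial\Delta)$. Since $R^n$ is contractible, every cocycle of positive degree is a coboundary, for any group of coefficients. Formula (2.2) defines a real $m$-cochain, which we call the **Euler cochain** of $Y$.

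Three lemmas are needed. The first explains the role of $e$.

**Lemma 2.1**

Let $m$ be even. Let $Y$ be a Lipschitz frame on an oriented $m$-cube $\Delta$ of any size, and let $W$ be a continuous positive basis for $Y$ on $\Delta$. Let $z$ be a Lipschitz unit vector field on $\partial\Delta$ with $Y^Tz=0$. Then the map $W^Tz:\partial\Delta\to S^{m-1}$ satisfies

(2.3) $\quad \deg(W^Tz)=e(\Delta)+\tau(\partial\Delta).$

For each oriented facet $F$, the number $\tau(F)$ depends only on the restrictions of $Y$ and $z$ to $F$, and

(2.4) $\quad |\tau(F)|\le\gamma\,(\mathrm{Lip}\,Y+\mathrm{Lip}\,z|_F)^{m-1}\,\mathrm{vol}(F).$

**Proof:**

On $\partial(\Delta\times\mathbb B)$, let $\Theta(x,u)$ be the unit vector in the direction of

$$Y(x)u+(1-\|u\|)z(x),$$

the second term being omitted on $\Delta\times\mathbb S$. The displayed vector has squared norm at least $\frac12$. Put $\tau(F)=\int_{F\times\mathbb B}\Theta^*\omega$. Then (2.4) holds, because $m-1$ of the derivatives in the integrand are taken along $F$. As $m$ is even, the right side of (2.3) is $\deg\Theta$.

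The map $[Y,W]:\Delta\to SO(n)$ is homotopic to the constant $I$. Hence $\Theta$ has the degree of $(u,(1-\|u\|)\hat z(x))$, where $\hat z:\Delta\to R^m$ is any continuous extension of $W^Tz$. A linear homotopy, which does not vanish on $\partial(\Delta\times\mathbb B)$, joins this map to $(u,\hat z(x))$. The latter has degree $(-1)^{mt}\deg(W^Tz)=\deg(W^Tz)$. □

**Lemma 2.2**

Let $\Delta$ be a unit cube of dimension between $2$ and $n$. For each $\Lambda$ there is a $\Lambda'=\Lambda'(n,\Lambda)$ such that every null-homotopic map $A:\partial\Delta\to SO(m)$ with $\mathrm{Lip}(A)\le\Lambda$ extends to a map $\Delta\to SO(m)$ with Lipschitz constant at most $\Lambda'$.

**Proof:**

By the Arzelà–Ascoli theorem, there are finitely many such maps $A_i$ with the property that every other one is uniformly within $\frac14$ of some $A_i$. Extend each $A_i$ continuously to a map $\Delta\to SO(m)$, and choose a matrix polynomial $Q_i$ within $\frac14$ of the extension.

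Suppose that $A$ is within $\frac14$ of $A_i$. Extend $A-Q_i$ from $\partial\Delta$ to a function $E$ which is linear on rays from the centre of $\Delta$ and vanishes there. Then $\|E\|\le\frac12$, and $\mathrm{Lip}(E)$ is bounded in terms of $n$ and $\Lambda$. The matrix $Q_i+E$ equals $A$ on $\partial\Delta$ and is everywhere within $\frac34$ of $SO(m)$. By (2.1), $P(Q_i+E)$ is the required extension. □

The next lemma rests on the following classical facts (Serre [1951], Milnor and Moore [1965, appendix], Mimura and Toda [1991]).

(F1) The groups $\pi_j(SO(l))$ are finitely generated, and the Hurewicz map $\pi_j(SO(l))\to H_j(SO(l);R)$ has finite kernel.

(F2) If $l$ is odd and $l\le n$, the map $\pi_j(SO(l))\to\pi_j(SO(n))$ has finite kernel.

(F3) If $l$ is odd and $j\ne l$, then $\pi_j(S^l)$ is finite.

We embed $SO(m)$ in $SO(n)$ as the lower right block.

**Lemma 2.3**

For $j\ge1$, the space of homomorphisms $\pi_j(SO(m))\to R$ is spanned by

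(i) the maps $\alpha\mapsto\int_\alpha\theta$, where $\theta$ is a closed $j$-form on $SO(n)$, and

(ii) when $m$ is even and $j=m-1$, the degree of the first column of $\alpha$.

**Proof:**

It suffices to show that a class $\alpha$ annihilated by all these maps has finite order. By (i) and (F1), its image in $\pi_j(SO(n))$ has finite order. For odd $m$, (F2) completes the proof.

For even $m$, (ii) and (F3) show that a nonzero multiple of $\alpha$ has a null-homotopic first column. By the exact sequence of the fibration $SO(m-1)\to SO(m)\to S^{m-1}$, that multiple comes from $\pi_j(SO(m-1))$. Now apply (F2) with $l=m-1$. □

**Theorem 2.4**

Let $Y$ be a frame on $R^n$ with $\mathrm{Lip}(Y)\le1/(2\sqrt n)$. If $m$ is even, assume that $e=\delta b$ for a real cochain $b$ with $|b|\le\beta$. If $m$ is odd, put $\beta=0$. Then $Y$ has a basis on $R^n$ whose Lipschitz constant is bounded in terms of $n$ and $\beta$.

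**Proof:**

In this proof, "bounded" means bounded in terms of $n$ and $\beta$. We show, for $j=1,\ldots,n$, that there is a continuous positive basis $Z$ on the union of the $j$-cubes with a bounded Lipschitz constant on each $j$-cube. The case $j=n$ is the theorem. Part 1 starts the induction and defines the obstruction, Part 2 finds a bounded primitive for it, and Part 3 extends the basis.

**Part 1**

For each cube $\Delta$ of the grid, choose a positive basis $W_0$ at one of its vertices. On $\Delta$ we have $\|Y^TW_0\|\le\frac12$. Therefore

$$W_\Delta=P\big((I-YY^T)W_0\big)$$

is a positive basis on $\Delta$, with a bounded Lipschitz constant by (2.1). Every positive basis on a subset of $\Delta$ has the form $W_\Delta A$, where $A$ takes values in $SO(m)$.

Choose positive bases at the vertices arbitrarily. On each edge, let $A$ follow a shortest path in $SO(m)$ between its two end values. This settles $j=1$.

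Now suppose that $Z$ is given on the $j$-cubes, where $1\le j<n$. For an oriented $(j+1)$-cube $\Delta$, let $o(\Delta)\in\pi_j(SO(m))$ be the class of $W_\Delta^TZ$ on $\partial\Delta$. Base points play no role, since $SO(m)$ is a connected group. This obstruction cochain is a cocycle (Steenrod [1951, section 32]). Hence $o=\delta a$ for some $j$-cochain $a$ with values in $\pi_j(SO(m))$.

**Part 2**

We claim that, for each fixed homomorphism $\phi:\pi_j(SO(m))\to R$, the cochain $\phi\circ o$ is the coboundary of a bounded real cochain. It is enough to check the two types in Lemma 2.3.

For type (i), note that on $\partial\Delta$

$$[Y,Z]=[Y,W_\Delta]\,\mathrm{diag}(I,W_\Delta^TZ).$$

The first factor extends over $\Delta$, so $\phi(o(\Delta))=\int_{\partial\Delta}[Y,Z]^*\theta$. The cochain $F\mapsto\int_F[Y,Z]^*\theta$ is bounded, by the induction hypothesis.

For type (ii), apply Lemma 2.1 with $z$ the first column of $Z$. This gives $\phi\circ o=\delta(b+\tau)$, and $\tau$ is bounded by (2.4). The claim follows.

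Write $\pi_j(SO(m))$ as the sum of a finite group and finitely many copies of the integers. Let $a^i$ be one of the integer coordinates of $a$. By the claim, $\delta a^i=\delta b^i$ with $b^i$ real and bounded. Hence $a^i-b^i=\delta\mu$ for a real $(j-1)$-cochain $\mu$. Fix an orientation of every cube, and take integer parts. The integer cochain

$$a^i-\delta\lfloor\mu\rfloor=b^i+\delta(\mu-\lfloor\mu\rfloor)$$

has the same coboundary as $a^i$, and its absolute value is at most $\sup|b^i|+2j$. We make this replacement in each integer coordinate. Then $o=\delta a$ still holds, and $a$ takes values in a finite set which depends only on $n$ and $\beta$.

**Part 3**

Represent the negative of each element of this finite set by a fixed smooth map from the unit $j$-cube to $SO(m)$ which equals $I$ on the boundary. On each $j$-cube $F$, multiply $Z$ on the right by the representative of $-a(F)$.

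The new basis is continuous and has a bounded Lipschitz constant on each $j$-cube. Pointwise multiplication in $SO(m)$ adds homotopy classes, so the new obstruction is $o-\delta a=0$. Thus $W_\Delta^TZ$ is null-homotopic on the boundary of every $(j+1)$-cube $\Delta$, and it has a bounded Lipschitz constant there. Extend it by Lemma 2.2 and multiply by $W_\Delta$. This completes the induction. □

So far we have not used the fact that the columns of $C$ are gradients. We do so next.

## 3. A Long Vertical Step and the Existence of the Basis

In this section $\gamma$ depends on $n$ and $\kappa$. Replacing $c(x)$ by $(L/\sigma^2)\,c(\sigma x/L)$, we assume in the two lemmas below that

(3.1) $\quad \sigma=L=1,\qquad K=\kappa.$

Let $Y=P(C)$. This frame has the same bases as $C$. By (2.1), its Lipschitz constant is bounded in terms of $n$ alone, and so it extends to the closure $\bar D$.

The vertical step of Coleman and Conn has the form $C(C^TC)^{-1}ru$, with $u\in\mathbb S$, and it changes $c$ by about $ru$ when $r$ is small. We need a step that does this for large $r$. Integrating the vector field $C(C^TC)^{-1}u$ gives the right change in $c$, but the resulting Lipschitz estimate is exponential in $r$.

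We therefore integrate the vector fields of finitely many model constraints, rescaled to size $r$. The flows are composed by means of a partition of unity, a device which goes back to Hurewicz [1955].

**Lemma 3.1**

Let $U$ be the set of pairs $(x,r)$ with $r>0$ and $\mathrm{dist}(x,R^n\setminus D)>10r$. There is a locally Lipschitz function $v(x,u,r)\in R^n$, defined for $(x,r)\in U$ and $u\in\mathbb S$, such that

(3.2) $\quad \|v\|\le r,\qquad \|c(x+v)-c(x)-ru\|\le r/2.$

Its local Lipschitz constants are at most $\gamma$ in $(x,r)$ and at most $\gamma r$ in $u$.

**Proof:**

Choose a smooth, locally finite partition of unity $\{\chi_\alpha\}$ on $R^n\times(0,\infty)$, with points $x_\alpha$ and radii $r_\alpha$, such that on the support of $\chi_\alpha$

(3.3) $\quad \|x-x_\alpha\|\le r_\alpha,\qquad r_\alpha/2\le r\le2r_\alpha,\qquad \|\nabla\chi_\alpha\|\le\gamma/r_\alpha,$

and such that no point lies in more than $N=N(n)$ supports. For example, take a dyadic partition in $r$ and, at each level, a grid partition in $x$ of mesh $r_\alpha/\sqrt n$. Fix an ordering of the indices.

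Let $\mathcal F$ be the class of maps $g:B(0,4)\to R^t$ which satisfy $g(0)=0$ and are admissible with constants $(1,\kappa,L_g)$ for some finite $L_g$. All these maps are $\kappa$-Lipschitz. By the Arzelà–Ascoli theorem, there is a finite subset $\mathcal F_0\subset\mathcal F$ such that every member of $\mathcal F$ is uniformly within $\epsilon=1/(8N)$ of a member of $\mathcal F_0$.

For $g\in\mathcal F_0$, with gradient matrix $G$, put $J_g=G(G^TG)^{-1}$. Then $\|J_g\|\le1$. Because $\mathcal F_0$ is finite, all the $J_g$ have Lipschitz constant at most some $M$. **The set $\mathcal F_0$, and hence $M$, depends only on $n$, $t$ and $\kappa$.**

Suppose that the support of $\chi_\alpha$ contains a point $(x,r)\in U$. By (3.3),

(3.4) $\quad \bar B(x,r)\subset\bar B(x_\alpha,3r_\alpha),\qquad B(x_\alpha,4r_\alpha)\subset B(x,10r)\subset D.$

The map $\xi\mapsto[c(x_\alpha+r_\alpha\xi)-c(x_\alpha)]/r_\alpha$ therefore belongs to $\mathcal F$. Choose $g_\alpha\in\mathcal F_0$ within $\epsilon$ of it, and consider on $B(x_\alpha,4r_\alpha)$ the differential equation

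(3.5) $\quad \dot y=J_{g_\alpha}\big((y-x_\alpha)/r_\alpha\big)\,u.$

Its solutions have speed at most one. Along them, $r_\alpha g_\alpha((y-x_\alpha)/r_\alpha)$ has derivative $u$. Following (3.5) for a time $s$ therefore changes $c$ by $su$, with an error of at most $2\epsilon r_\alpha\le4\epsilon r$.

Given $(x,u,r)$, list in order the indices $\alpha$ whose supports contain $(x,r)$. Starting from $x$, follow (3.5) for each of them in turn, for the time

$$s_\alpha=r\chi_\alpha(x,r).$$

These times are evaluated at the original point $x$. They sum to $r$, so the whole path stays in $\bar B(x,r)$, where by (3.4) all the equations are defined. Let $x+v$ be its end point. The total error in $c$ is at most $4N\epsilon r=r/2$, which proves (3.2).

It remains to estimate the Lipschitz constants. In a small neighbourhood of $(x,r)$ the same list of at most $N$ indices can be used, since a flow for time zero is the identity. The right side of (3.5) has Lipschitz constant $M/r_\alpha$ in $y$ and $1$ in $u$, and $s_\alpha\le2r_\alpha$. Compare two sets of data in this neighbourhood, and suppose that their paths are at distance $d$ before stage $\alpha$. By Gronwall's inequality, their distance after that stage is at most

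$$e^{2M}\big(d+2r_\alpha\|u-u'\|\big)+|s_\alpha-s_\alpha'|.$$

By (3.3), $s_\alpha$ is $\gamma$-Lipschitz in $(x,r)$. Applying the estimate at most $N$ times gives the result. □

We now use the direction of $v$ to deform $Y(x)u$ into a map that does not depend on $x$. Let $p$ be the nearest point projection onto $\bar D$, which is $1$-Lipschitz. For $0<h\le1$, define a frame on $R^n$ by

$$Y_h(x)=Y(p(hx)).$$

**Lemma 3.2**

Let $m$ be even and let $B(0,\rho)\subset D\subset B(0,R)$. Then the Euler cochain of $Y_h$ equals $\delta b$, where

$$|b|\le\gamma\,h^{m-1}\frac{R}{1+\rho}.$$

**Proof:**

Let $r_1=\rho/12$. For $x\in\bar D$ and $0\le r\le r_1$, put $x(r)=(1-r/r_1)x$. By convexity, $B(x(r),12r)\subset D$. Hence $(x(r),r)\in U$ for $r>0$. Setting $v=0$ at $r=0$, define

(3.6) $\quad w(x,u,r)=\max\{1-2r,0\}\,Y(x(r))u+2v(x(r),u,r).$

We first bound $w$ from below, evaluating $C$ and $Y$ at $x(r)$. If $r\le\frac12$, then (3.1), (3.2) and Taylor's theorem give

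$$(Cu)^Tv\ge r-\frac r2-\frac{r^2}2\ge\frac r4 .$$

Also $(Cu)^TYu=u^T(C^TC)^{1/2}u\ge1$. Thus $(Cu)^Tw\ge1-2r+r/2\ge\frac14$, and so $\|w\|\ge1/(4\kappa)$.

If $r\ge\frac12$, we use the fact that $c$ is $\kappa$-Lipschitz. By (3.2), $\|v\|\ge r/(2\kappa)$, and so $\|w\|\ge r/\kappa$. In both cases

(3.7) $\quad \|w\|\ge(1+r)/(6\kappa).$

Next, $\|dx(r)/dr\|\le12R/\rho$. By Lemma 3.1, the local Lipschitz constants of $w$ in $x$, $u$ and $r$ are therefore at most $\gamma$, $\gamma(1+r)$ and $\gamma R/\rho$ respectively. Moreover $w$ is continuous at $r=0$. It follows that

$$\Gamma(x,u,r)=\frac{w(p(hx),u,r)}{\|w(p(hx),u,r)\|}$$

is a Lipschitz map from $R^n\times\mathbb S\times[0,r_1]$ to $S^{n-1}$. By (3.7), its local Lipschitz constants in the three variables are at most

(3.8) $\quad \dfrac{\gamma h}{1+r},\qquad\gamma,\qquad\dfrac{\gamma R}{\rho(1+r)}.$

At $r=0$ we have $\Gamma=Y_h(x)u$. At $r=r_1$ we have $x(r)=0$, so $\Gamma$ does not depend on $x$.

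For an oriented $(m-1)$-cube $F$, define

$$b(F)=(-1)^{n-1}\int_{F\times\mathbb S\times[0,r_1]}\Gamma^*\omega .$$

Let $\Delta$ be an $m$-cube, and apply Stokes' theorem to the closed form $\omega$ on $\Delta\times\mathbb S\times[0,r_1]$. The face $r=r_1$ contributes nothing, and the face $r=0$ contributes $(-1)^ne(\Delta)$. Hence $e=\delta b$.

The integrand defining $b$ involves $m-1$ derivatives in $x$, $t-1$ in $u$, and one in $r$. Since $m\ge2$, (3.8) gives

$$|b(F)|\le\gamma h^{m-1}\frac R\rho\int_0^{r_1}\frac{dr}{(1+r)^m}\le\gamma h^{m-1}\frac R\rho\cdot\frac{r_1}{1+r_1}=\gamma h^{m-1}\frac{R}{12+\rho}.\quad\square$$

The existence theorems follow by combining this estimate with Theorem 2.4.

**Theorem 3.3**

Let $c$ be admissible on $D$ with constants $(\sigma,K,L)$.

(a) If $m$ is odd, then $C$ has a basis on $D$ with $\mathrm{Lip}(Z)\le\gamma_0L/\sigma$, where $\gamma_0$ depends only on $n$.

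(b) If $m$ is even and $B(x^0,\rho)\subset D\subset B(x^0,R)$, then $C$ has a basis on $D$ whose Lipschitz constant is at most (1.2).

**Proof:**

Assume (3.1), and in case (b) assume that $x^0=0$. Choose $h_0\le1$, depending only on $n$, so that $h_0\,\mathrm{Lip}(Y)\le1/(2\sqrt n)$. In case (a) take $h=h_0$. In case (b) take

$$h=h_0\left(1+\frac R{1+\rho}\right)^{-1/(m-1)},$$

so that Lemma 3.2 gives $|b|\le\gamma$.

In either case Theorem 2.4 provides a basis $Z_h$ for $Y_h$. Its Lipschitz constant is bounded in terms of $n$ in case (a), and in terms of $n$ and $\kappa$ in case (b). For $x\in D$ put $Z(x)=Z_h(x/h)$. This is a basis for $C$, and $\mathrm{Lip}(Z)\le\mathrm{Lip}(Z_h)/h$. Undoing the normalization multiplies lengths by $\sigma/L$ and gives the stated bounds. □

**Theorem 3.4**

Let $c$ be admissible on $R^n$ with constants $(\sigma,K,L)$. Then (1.1) has a solution on $R^n$ with $\mathrm{Lip}(Z)\le\gamma L/\sigma$, where $\gamma$ depends only on $n$ and $K/\sigma$.

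**Proof:**

For odd $m$ this is Theorem 3.3(a). For even $m$, apply Theorem 3.3(b) on $B(0,k)$, with $\rho=R=k$. This gives bases $Z_k$ with $\mathrm{Lip}(Z_k)\le2\gamma L/\sigma$ for every $k$. A subsequence converges uniformly on compact sets, and its limit satisfies (1.1) with the same bound. □

The same argument applies to any increasing union of open convex sets for which $R/\rho$ stays bounded, with a constant that also depends on that bound. Half-spaces and orthants are examples.

## 4. Counterexamples in Even Dimension

Throughout this section $m$ is even. Write $x=(\xi,s,\eta)\in R^m\times R\times R^{t-1}$, and put

$$\varphi(\xi)=\sum_{i=1}^m\cos\xi_i,\qquad\psi(\xi)=\prod_{i=1}^m\cos\xi_i .$$

Consider the constraints

(4.1) $\quad c_1=\varphi(\xi)+s\psi(\xi),\qquad c_i=\eta_{i-1}\quad(i=2,\ldots,t).$

The columns of $C$ are orthogonal, and

$$\frac{\partial c_1}{\partial\xi_i}=-\sin\xi_i\Big(1+s\prod_{j\ne i}\cos\xi_j\Big).$$

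Since $\prod\cos^2\xi_i\ge1-\sum\sin^2\xi_i$, we have $\|\nabla c_1\|\ge1$ when $s=0$, and $\|\nabla c_1\|\ge\frac12$ when $|s|\le\frac12$. The first and second derivatives are bounded for $|s|\le\frac12$. Thus (4.1) is admissible on the slab $|s|<\frac12$.

Let $q(\xi)\in S^m$ be the unit vector in the direction of

$$(-\sin\xi_1,\ldots,-\sin\xi_m,\psi(\xi)).$$

At $s=0$, the null space of $C^T$ is the orthogonal complement of $q(\xi)$ in $R^{m+1}\times\{0\}$.

**Lemma 4.1**

Let $k$ be a positive integer and $Q=[0,2\pi k]^m$. If $z:Q\to S^m$ is Lipschitz and orthogonal to $q$, then

$$(1+\mathrm{Lip}\,z)^{m-1}\ge k/\gamma .$$

**Proof:**

Regard $q$ as a map on the torus $R^m/(2\pi\mathbb Z)^m$. The preimages of $(0,\ldots,0,1)$ are the $2^{m-1}$ points of $\{0,\pi\}^m$ at which $\psi=1$. At each of them, the first $m$ components of $q$ have Jacobian determinant $\prod(-\cos\xi_i)=1$. Hence $q$ has degree $\pm2^{m-1}$.

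Apply Lemma 2.1 in $R^{m+1}$, with $t=1$, $Y=q$ and $\Delta=Q$. A continuous positive basis $W$ exists because $Q$ is contractible. The antipodal map of $S^m$ reverses orientation, so

$$e(Q)=\int_Qq^*\omega-\int_Q(-q)^*\omega=\pm2^mk^m.$$

The map $W^Tz$ extends over $Q$, so its degree on $\partial Q$ is zero. Now (2.3) and (2.4) give $2^mk^m\le\gamma(1+\mathrm{Lip}\,z)^{m-1}k^{m-1}$. □

**Theorem 4.2**

For every even $m\ge2$ and every $t\ge1$, the constraints (4.1) are admissible on the slab $|s|<\frac12$ but have no Lipschitz basis there. They do not even have a uniformly continuous one.

**Proof:**

Suppose that $Z$ is a uniformly continuous basis. Its first column, at $s=0$ and $\eta=0$, is a uniformly continuous unit vector field on $R^m$ orthogonal to $q$. Mollify this field to obtain a Lipschitz field within $\frac14$ of it, project orthogonally to $q$, and normalize. The result is a Lipschitz unit vector field on $R^m$ orthogonal to $q$. This contradicts Lemma 4.1 for large $k$. □

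The same proof applies to the matrix function $\mathrm{diag}(q(\xi),I_{t-1})$. This is a Lipschitz frame on the whole of $R^n$, and it has no Lipschitz basis. **Theorem 3.4 therefore fails if $C$ is not required to be a matrix of gradients.**

Finally, we show that (1.2) has the correct dependence on $R/\rho$, however large $\rho$ may be.

**Theorem 4.3**

Let $m$ be even. For every $\rho\ge1$ and every positive integer $k$, there is an open convex set $D$ with

$$B(x^0,\rho)\subset D\subset B(x^0,\gamma k\rho),$$

and an admissible $c$ on $D$, with constants depending only on $n$, such that every basis satisfies $(1+\mathrm{Lip}\,Z)^{m-1}\ge k/\gamma$.

**Proof:**

Let $Q_l=[-l,2\pi k+l]^m$. Choose smooth functions $\chi_1,\chi_2:R^m\to[0,1]$, with first and second derivatives bounded by $\gamma$, as follows: $\chi_1=1$ on $Q_1$ and $\chi_1=0$ outside $Q_2$, while $\chi_2=1$ on $Q_3$ and $\chi_2=0$ outside $Q_4$. In (4.1), replace $c_1$ by

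$$c_1=\chi_2\varphi+s\,(1-\chi_1+\chi_1\psi).$$

Consider $\nabla c_1$ at $s=0$. On $Q_1$ it is unchanged, and has norm at least one. On $Q_2\setminus Q_1$ some $|\sin\xi_i|$ is at least $\frac45$, and so is the norm. Outside $Q_2$ we have $\partial c_1/\partial s=1$. Hence there is an $s_0\in(0,1]$, depending only on $n$, such that $\|\nabla c_1\|\ge\frac12$ whenever $|s|\le s_0$. For $\xi\notin Q_4$ we simply have $c_1=s$.

It follows that $c$ is admissible, with constants depending only on $n$, on any open convex set in which $\xi\in Q_4$ implies $|s|\le s_0$.

Put $T=\rho+\rho(2\pi k+4)/s_0$. In $R^{m+1}$, let $D_1$ be the interior of the convex hull of $Q_0\times\{0\}$ and the ball of radius $\rho$ about $(T,0,\ldots,0)$. A point of this hull which gives weight $\lambda$ to the ball satisfies

$$\xi_1\ge\lambda(T-\rho),\qquad|s|\le\lambda\rho .$$

If $\xi\in Q_4$, then $\xi_1\le2\pi k+4$, and so $|s|\le s_0$. Therefore $c$ is admissible on $D=D_1\times(-\rho,\rho)^{t-1}$. This set lies between the two required balls.

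A Lipschitz basis on $D$ extends to $\bar D$, which contains $Q_0\times\{0\}\times\{0\}$. On that cube its first column is orthogonal to $q$, and Lemma 4.1 applies. □

## 5. Conclusions

Suppose that the constraint Jacobian is Lipschitz continuous, with singular values bounded above and away from zero. Then a Lipschitz null space basis need not be assumed on $R^n$, or on any open convex set if the null space has odd dimension. On a general convex set with an even-dimensional null space it is a separate hypothesis, and it can fail. The local theorem of Coleman and Conn is unaffected, since its domain may be shrunk. An analysis on all of $R^n$, however, may now use a single basis whose Lipschitz constant is controlled by $n$, $\sigma$, $K$ and $L$.

Our results concern existence. The constants come from compactness arguments, and we do not have an economical way to evaluate the basis. We also do not know whether the dependence on $K/\sigma$ is necessary, or exactly which unbounded convex sets share the property of $R^n$ when $m$ is even.
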